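# A horizon-independent algorithm for lot sizing with capacities, minimum order quantities and dynamic time windows under stationary set-up and linear costs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the single-item lot sizing problem in which every lot lies between a minimum order quantity $L\ge1$ and a capacity $U$, and consecutive lots are separated by $Q$ to $R$ idle periods. These dynamic time windows force production even during long stretches without demand. We ask whether the effort needed to solve the problem must grow with the horizon $T$, or only with the number $n$ of positive demands. For stationary set-up costs and stationary linear production and storage costs, we give an exact algorithm using $O(n^4)$ arithmetic operations, whatever $T$, $L$, $U$, $Q$ and $R$ are. For non-increasing set-up costs and non-speculative linear costs that are constant on each of $m$ intervals, the bound is $O(mn^4\log T)$. In contrast, when $T$ and the demand dates are written in binary, the problem is NP-hard for stationary concave costs, even if each cost function has a single breakpoint.

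**Keywords:** lot sizing, dynamic time window, minimum order quantity, sparse demand, high multiplicity, NP-hardness

## 1 Introduction

This paper considers the capacitated lot sizing problem with minimum order quantities (MOQ) and dynamic time windows (DTW), denoted CLSP-MOQ-DTW. Known demands must be met without backlog over $T$ periods. Both the size of a lot and the time between two lots are bounded from below and from above. The model comes from stability contracts between a supplier and a retailer [6]. Hellion, Mangione and Penz [5] solve it for concave costs in $O(T^9)$ time, and in $O(T^7)$ time when no demand is zero.

Without time windows, faster algorithms are known. For a constant capacity, Florian and Klein [1] obtain $O(T^4)$ with concave costs, and van Hoesel and Wagelmans [12] obtain $O(T^3)$ with linear storage costs. With an MOQ as well, Okhrin and Richter [9] obtain $O(T^3)$ for stationary linear costs without set-ups. The concave case was treated in [4], and Papadopoulos [10] recently solved it in $O(T^4\alpha(T))$ deterministic or $O(T^4)$ expected time, where $\alpha$ is the inverse Ackermann function. Mehiri *et al.* [8] explain many polynomial cases through grids of cumulative production levels, an idea that goes back to Kırca [7].

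All these bounds grow with the number of periods. The batch models of Pochet and Wolsey [11] and Van Vyve [13] allow many batches per period, but they still list the periods one by one. Compact encodings of long schedules were studied by Gabay *et al.* [2] for a different, cyclic multi-product model.

Suppose that only $n$ periods have a positive demand, for instance because deliveries are planned by the hour and demands fall due monthly. In the uncapacitated problem with stationary set-up and linear costs, nothing needs to be produced in the other periods. Under DTW these periods cannot be ignored. Every plan has at least $\lfloor T/(R+1)\rfloor$ lots, and moving one lot may move all the others. Zero demands are also the reason for the gap between the two bounds of [5]. Can the problem nevertheless be solved in a time that depends on $n$ rather than on $T$? To our knowledge, this question has not been considered.

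The answer depends on the costs. It is positive for stationary set-up and linear costs, where $O(n^4)$ arithmetic operations suffice. It is negative for stationary concave costs, unless P = NP. Since $n\le T$, our algorithms also lower the exponents of [5] for non-increasing set-up costs and non-speculative linear costs. This partly answers a question in the conclusion of that paper.

We use three known ideas: regeneration points [1], production levels counted forward or backward from them [7], and the placement of minimum lots before full lots [9]. We show that the *dates* of the lots have the same structure as their sizes, and that the two structures together leave only $O(n^2)$ relevant states. Between two states, the cost turns out to be convex in the number of lots.

Section 2 states the problem and its encoding. Section 3 gives the algorithm for non-speculative costs, and Section 4 removes its dependence on $T$ for stationary costs. Section 5 proves the hardness result, and Section 6 concludes.

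## 2 Problem description and notations

### 2.1 Description

An instance contains integers $T\ge2$, $1\le L\le U$ and $0\le Q\le R$, with $Q<T$. We write $q=Q+1$ and $r=R+1$. The demands $d_t$ are integers, and they are positive exactly at the dates $1\le\tau_1<\dots<\tau_n\le T$, where $n\ge1$. Let $D_j=d_{\tau_1}+\dots+d_{\tau_j}$ and $\tau_0=D_0=0$. The initial stock is zero and the final stock is free.

In the *compact encoding*, only the positive demands are listed, and all numbers are written in binary. We count additions, subtractions, multiplications, divisions, comparisons and roundings as arithmetic operations. All numbers computed below have polynomial length.

### 2.2 Mathematical formulation

Let $X_t$ be the production in period $t$, $Y_t$ its set-up variable and $I_t$ the stock at the end of the period, with $I_0=0$. The model of [5] is:

$$\min\ \sum_{t=1}^T\bigl(p_t(X_t)+h_t(I_t)\bigr)\tag{1}$$

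$$I_t=I_{t-1}+X_t-d_t,\quad I_t\ge0\qquad 1\le t\le T\tag{2}$$

$$LY_t\le X_t\le UY_t,\quad Y_t\in\{0,1\}\qquad 1\le t\le T\tag{3}$$

$$Y_t+\dots+Y_{t+R}\ge1\qquad 1\le t\le T-R\tag{4}$$

$$Y_t+\dots+Y_{t+Q}\le1\qquad 1\le t\le T-Q\tag{5}$$

In Sections 3 and 4, period $t$ costs $K_tY_t+\pi_tX_t+\eta_tI_t$, with nonnegative rational coefficients. These coefficients are set to zero for $t>T$. We call the costs *non-speculative* if

$$k_t:=K_t-K_{t+1}\ge0\quad\text{and}\quad e_t:=\pi_t+\eta_t-\pi_{t+1}\ge0\qquad\text{for all }t\ge1.$$

Stationary costs satisfy both conditions. Put $k_0=e_0=0$, and let $\bar X(s)$ be the cumulative production up to period $s$. Up to an additive constant, the objective is

$$\sum_t K_tY_t+\sum_s e_s\bar X(s).\tag{6}$$

Hence the cost does not increase when lots are delayed or cumulative production is lowered.

## 3 A polynomial time algorithm for the compact encoding

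The costs are non-speculative throughout this section. We describe a plan by the date of each lot and the cumulative production just after it.

**Definition 1.** *Chains.* A chain is a sequence of points $z_i=(t_i,P_i)$, $0\le i\le M$, with integer dates $t_i$, such that:

- $z_0=(0,0)$ and $t_M>T$;
- $1\le t_1\le r$, and each *gap* $t_i-t_{i-1}$ with $i\ge2$ lies in $[q,r]$;
- each *lot* $P_i-P_{i-1}$ lies in $[L,U]$;
- each quadrant $C_j=\{(t,P):t\le\tau_j,\ P\ge D_j\}$, $1\le j\le n$, contains a point of the sequence.

A *step* is a difference $z_i-z_{i-1}$, and a *run* is a succession of identical steps.

**Property 1.** *The lots of a chain dated at most $T$ form a feasible plan. Every feasible plan arises in this way from a chain with $M=T+1$.*

*Proof.* Consider a plan with lots at dates $t_1<\dots<t_N$. Since $Q<T$, constraint (5) says that consecutive dates differ by at least $q$. Constraint (4) says that consecutive terms of $0,t_1,\dots,t_N,T+1$ differ by at most $r$. The stocks are nonnegative exactly when $\bar X(\tau_j)\ge D_j$ for every $j$, that is, when every $C_j$ is met. This proves the first statement. For the second, append $T+1-N\ge1$ steps $(r,L)$ to the plan. □

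The cost of a chain is the value (6) of its plan.

**Definition 2.** *Anchors.* An index $i\ge1$ is a *date anchor* if, for some $j$, $z_i$ is the only point of the chain in $C_j$ and $t_i=\tau_j$. It is a *level anchor* if, for some $j$, $z_i$ is the only point of the chain in $C_j$ and $P_i=D_j$. Index $0$ is an anchor of both kinds.

**Remark 1.** A level anchor corresponds to a regeneration point, since $I_{\tau_j}=0$. A date anchor is a lot produced at the last possible moment. Each quadrant defines at most one anchor, so there are at most $n$ anchors besides $0$.

**Property 2.** *If the instance is feasible, some optimal chain satisfies, for every $i$,*

$$t_i=\min\{t_a+(i-a)r,\ t_b-(b-i)q\},\tag{7}$$

$$P_i=\max\{P_{a'}+(i-a')L,\ P_{b'}-(b'-i)U\}.\tag{8}$$

*Here $a\le i\le b$ are the nearest date anchors on each side of $i$, and $a'\le i\le b'$ are the nearest level anchors. The second term is omitted when $b$, respectively $b'$, does not exist.*

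*Proof.* The optimal chains with $M=T+1$ form a nonempty compact set. Choose one that maximizes $\sum_i(t_i-P_i)$.

Let $\hat t_i$ be the right-hand side of (7). The bounds on the gaps give $t_i\le\hat t_i$, with equality at the date anchors. Between date anchors, $\hat t$ is a minimum of affine functions of slopes $r$ and $q$. Hence its gaps of index at least $2$ lie in $[q,r]$, and $1\le\hat t_1\le r$. The sequence $t_i^*=\min\{t_i+1,\hat t_i\}$ satisfies the same bounds.

Replace $t$ by $t^*$, and consider the first point $z_i$ of the original chain in $C_j$. If $t_i<\tau_j$, this point stays in $C_j$. Otherwise it is the only point in $C_j$, so $i$ is a date anchor and the point does not move. We therefore obtain a chain, whose cost is no larger. Maximality gives $t^*=t$, which is (7).

Now let $\hat P_i\le P_i$ be the right-hand side of (8). It equals $P_i$ at the level anchors, and its increments lie in $[L,U]$. The same holds for $P_i^*=\max\{P_i-\varepsilon,\hat P_i\}$, where $\varepsilon>0$.

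Consider the last point $z_i$ in $C_j$. If $P_i>D_j$, it stays in $C_j$ for small $\varepsilon$. Otherwise it is the only point in $C_j$, because $L>0$. Then $i$ is a level anchor and the point does not move. Maximality gives $P^*=P$, which is (8). □

A chain satisfying (7) and (8) is called *normal*. An index $i$ is *date-forward* if the first term attains the minimum in (7), and *date-backward* otherwise. In the first case all gaps from $a$ to $i$ equal $r$. In the second case $i<b$, and all gaps from $i$ to $b$ equal $q$. *Level-forward* and *level-backward* indices are defined in the same way from (8), with lots $L$ and $U$.

Let $\mathcal V$ consist of the origin and of those points below that have a positive date:

$$\bigl(\tau_j,\ D_j+((D_l-D_j)\bmod x)\bigr),\qquad\bigl(\tau_j-((\tau_j-\tau_l)\bmod g),\ D_j\bigr),$$

where $1\le j\le n$, $0\le l\le n$, $x\in\{L,U\}$ and $g\in\{q,r\}$. Thus $|\mathcal V|=O(n^2)$.

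**Property 3.** *If $i$ is an anchor of a normal chain, then $z_i\in\mathcal V$.*

*Proof.* Let $i\ge1$ be a date anchor for $C_j$. Then $t_i=\tau_j$ and $P_{i-1}<D_j\le P_i$, so $P_i-D_j<U$. If $i$ is a level anchor or is level-backward, then $P_i\equiv D_l\pmod U$ for some $l$, and we take $x=U$. Otherwise lot $i$ equals $L$, and $P_i\equiv D_l\pmod L$ for some $l$. Then $P_i-D_j<L$, and we take $x=L$.

Let $i\ge1$ be a level anchor for $C_j$. Then $P_i=D_j$ and $t_i\le\tau_j<t_{i+1}$, so $\tau_j-t_i<r$. If $i$ is date-forward, then $t_i\equiv\tau_l\pmod r$ for some $l$, and we take $g=r$. Otherwise $t_{i+1}=t_i+q$, and $t_i\equiv\tau_l\pmod q$ for some $l$. We then take $g=q$. □

**Definition 3.** *Canonical sequences.* Let $z=(t,P)$ and $z'=(t',P')$ be points of $\mathcal V$ with $t<t'$. An integer $N\ge1$ is *admissible* if

$$NL\le P'-P\le NU\quad\text{and}\quad Nq\le t'-t\le Nr.$$

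When $z$ is the origin, the bound $Nq$ is replaced by $(N-1)q+1$. For admissible $N$, the canonical sequence $S(z,z',N)$ starts at $z$ and continues with the points

$$\bigl(\min\{t+ir,\ t'-(N-i)q\},\ \max\{P+iL,\ P'-(N-i)U\}\bigr),\qquad 1\le i\le N.$$

The *tail* of $z$ starts at $z$ and repeats the step $(r,L)$ until the date exceeds $T$.

The admissible values form an interval within $[1,T]$. Admissibility ensures that $S(z,z',N)$ ends at $z'$ and that its steps respect the bounds of Definition 1. Its gaps are some copies of $r$, then at most one other value, then copies of $q$. Its lots are some copies of $L$, then at most one other value, then copies of $U$. It therefore consists of at most five runs, which can be computed in $O(1)$ operations.

**Property 4.** *If $a<b$ are consecutive anchors, of either kind, of a normal chain, then the chain follows $S(z_a,z_b,b-a)$ between them. After its last anchor, all its steps equal $(r,L)$.*

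*Proof.* For $a<i<b$, both $t_a+(i-a)r$ and $t_b-(b-i)q$ are upper bounds on $t_i$. The first is attained if $i$ is date-forward, and the second otherwise. The levels are treated in the same way. After the last anchor, only the first terms of (7) and (8) are present. □

It remains to choose the number of lots between two anchors. There may be exponentially many admissible values.

Fix $z$ and $z'$. We charge to $S(z,z',N)$ its $N$ set-ups and the terms $e_s\bar X(s)$ for $t\le s<t'$, and we call this cost $F(N)$. Tails are charged in the same way, so that these costs add up to (6) along a chain. Put

$$\alpha_s=\left\lfloor\frac{s-t}{r}\right\rfloor,\qquad\beta_s=\left\lceil\frac{t'-s}{q}\right\rceil,$$

and define

$$\begin{aligned}f_1(s)&=P+\alpha_sL,& f_2(s)&=P'-\beta_sU,\\ f_3(s)&=P+(N-\beta_s)L,& f_4(s)&=P'-(N-\alpha_s)U.\end{aligned}$$

**Property 5.** *For $t\le s<t'$, the number $i_s$ of lots of $S(z,z',N)$ dated in $(t,s]$ and the cumulative production satisfy*

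$$i_s=\max\{\alpha_s,\ N-\beta_s\},\qquad\bar X(s)=\max\{f_1(s),f_2(s),f_3(s),f_4(s)\}.\tag{9}$$

*Consequently, $F$ is convex in $N$.*

*Proof.* Lot $i$ is dated at most $s$ exactly when $i\le\alpha_s$ or $i\le N-\beta_s$. Both bounds are less than $N$, and $\alpha_s\ge0$. This gives the formula for $i_s$. Substituting it into $\bar X(s)=\max\{P+i_sL,\ P'-(N-i_s)U\}$ gives the second formula. Finally,

$$F(N)=NK_{t'}+\sum_{s=t}^{t'-1}\bigl(k_si_s+e_s\bar X(s)\bigr),$$

which is a nonnegative combination of maxima of affine functions of $N$. □

We say that $S(z,z',N)$ *meets its demands* if $\bar X(\tau_j)\ge D_j$ whenever $t\le\tau_j<t'$.

**Remark 2.** The values of $N$ for which this holds need not form an interval. Take $q=L=1$, $r=U=3$, and demands of $3$ units at dates $3$ and $6$. Between $(0,0)$ and $(6,6)$, the admissible values are $2,\dots,6$. Only $N=2$ and $N=6$ meet the first demand.

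**Definition 4.** *Accepted values.* Let $j_1$ be the first $j\ge1$ with $\tau_j\ge t$ and $f_1(\tau_j)<D_j$, or $n+1$ if there is none. Let $j_2$ be the last $j\ge1$ with $\tau_j<t'$ and $f_2(\tau_j)<D_j$, or $0$ if there is none. Note that $j_1$ depends only on $z$, and $j_2$ only on $z'$.

When $j_1\le j_2$, we define two thresholds.

- If $t\equiv\tau_l\pmod r$ and $P'\equiv D_{l'}\pmod U$ for some $l,l'\in\{0,\dots,n\}$, put
$$N^-=\min_{j_1\le j\le j_2}\Bigl(\alpha_{\tau_j}+\Bigl\lfloor\frac{P'-D_j}{U}\Bigr\rfloor\Bigr).$$
Otherwise put $N^-=-\infty$.
- If $t'\equiv\tau_l\pmod q$ and $P\equiv D_{l'}\pmod L$ for some $l,l'\in\{0,\dots,n\}$, put
$$N^+=\max_{j_1\le j\le j_2}\Bigl(\beta_{\tau_j}+\Bigl\lceil\frac{D_j-P}{L}\Bigr\rceil\Bigr).$$
Otherwise put $N^+=+\infty$.

An admissible $N$ is *accepted* if $j_1>j_2$, or $N\le N^-$, or $N\ge N^+$.

The congruence conditions serve only to make the thresholds quick to compute.

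**Property 6.** *If $N$ is accepted, then $S(z,z',N)$ meets its demands. If $a<b$ are consecutive anchors of a normal chain, then $b-a$ is accepted for $(z_a,z_b)$.*

*Proof.* Consider a demand $j$ with $t\le\tau_j<t'$. By (9), it is met by $f_1$ if $j<j_1$, and by $f_2$ if $j>j_2$. The remaining demands are all met by $f_4$ if $N\le N^-$, and by $f_3$ if $N\ge N^+$. This proves the first statement.

For the second, let $N=b-a$ and assume $j_1\le j_2$. In this proof, regard index $a$ as both date-forward and level-forward. Since $q\le r$ and $L\le U$, the date-forward indices form an initial segment of $\{a,\dots,b-1\}$, and so do the level-forward indices.

For $j_1\le j\le j_2$, let $i(j)$ be the last index with $t_{i(j)}\le\tau_j$. If $i(j)$ is date-forward, then $i(j)-a\le\alpha_{\tau_j}$, and (9) forces equality. If it is date-backward, then likewise $i(j)-a=N-\beta_{\tau_j}$. Hence $\bar X(\tau_j)=P_{i(j)}$ takes the following value, according to the type of $i(j)$:

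| | level-forward | level-backward |
|---|---|---|
| date-forward | $f_1(\tau_j)$ | $f_4(\tau_j)$ |
| date-backward | $f_3(\tau_j)$ | $f_2(\tau_j)$ |

The chain meets demand $j_1$, so $i(j_1)$ is not in both initial segments. It meets demand $j_2$, so $i(j_2)$ is in at least one of them. Since $i(j)$ is nondecreasing, all the indices $i(j)$ lie in the longer segment and outside the shorter one. They therefore have the same mixed type, and they exceed $a$.

Suppose that they are date-forward and level-backward. Then $t_a$ is reached from a date anchor by gaps $r$, and a level anchor is reached from $P_b$ by lots $U$. So the congruences required for $N^-$ hold. Moreover, $f_4(\tau_j)\ge D_j$ for $j_1\le j\le j_2$, which means that $N\le N^-$.

In the other case, a date anchor is reached from $t_b$ by gaps $q$, and $P_a$ is reached from a level anchor by lots $L$. The inequalities $f_3(\tau_j)\ge D_j$ then give $N\ge N^+$. □

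**Property 7.** *For each pair $(z,z')$, the accepted values form at most two intervals. These intervals can be computed for all pairs in $O(n^4)$ operations.*

*Proof.* The first statement follows from Definition 4. For each point of $\mathcal V$, one scan of the demands gives $j_1$, $j_2$ and a witness for each of the four congruences that holds. This takes $O(n^3)$ operations in total.

If $t=\tau_l+\lambda r$ and $P'=D_{l'}+\mu U$, then

$$N^-=\mu-\lambda+\min_{j_1\le j\le j_2}\Bigl(\Bigl\lfloor\frac{\tau_j-\tau_l}{r}\Bigr\rfloor+\Bigl\lfloor\frac{D_{l'}-D_j}{U}\Bigr\rfloor\Bigr).$$

This minimum depends only on $(l,l',j_1,j_2)$. Its $O(n^4)$ values are tabulated in constant time each by increasing $j_2$. The same method gives $N^+$. Each of the $O(n^4)$ pairs then needs $O(1)$ operations. □

**Property 8.** *If the cost coefficients are constant on each of $m$ given intervals partitioning the horizon, the cost of a canonical sequence or of a tail can be evaluated in $O(m)$ operations. If they are listed period by period, it can be evaluated in $O(1)$ operations after $O(T)$ preprocessing.*

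*Proof.* Let $c_s=\sum_{s'\ge s}e_{s'}$, so that $c_s=\pi_s+\eta_s+\dots+\eta_T$ for $1\le s\le T$. By summation by parts, a sequence $(t_i,P_i)$, $0\le i\le N$, costs

$$c_{t_0}P_0-c_{t_N}P_N+\sum_{i=1}^N\bigl(K_{t_i}+c_{t_i}(P_i-P_{i-1})\bigr).$$

There are at most five runs. On each of the $m$ intervals, $K_s$ is constant and $c_s$ is affine, so each run contributes an arithmetic series. For the second statement, note that a run of two or more steps has gap $q$ or $r$. It suffices to store the prefix sums of $K_s$ and $c_s$ along the progressions of difference $q$ and $r$. □

We now define an acyclic graph $\mathcal G$ on $\mathcal V\cup\{\mathit{end}\}$. There is an arc $z\to z'$ when $t<t'$ and some $N$ is accepted. Its weight is the minimum of $F$ over the accepted values. There is an arc $z\to\mathit{end}$ when $j_1=n+1$, which says that the tail of $z$ meets all demands dated $t$ or later. Its weight is the cost of this tail.

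**Theorem 1.** *For non-speculative costs, including non-increasing set-up costs, Algorithm 1 detects infeasibility or returns an optimal plan for the CLSP-MOQ-DTW, described by at most $5n+1$ runs. It uses $O(mn^4\log T)$ arithmetic operations if the costs are constant on each of $m$ given intervals, and $O(T+n^4\log T)$ if they are listed period by period.*

*Proof.* By the first part of Property 6, every path from the origin to $\mathit{end}$ gives a chain whose cost is the weight of the path. Conversely, a feasible instance has an optimal normal chain by Property 2. By Properties 3, 4 and 6, its anchors define a path whose weight is at most the optimal cost. Hence a path exists exactly when the instance is feasible, and shortest paths give optimal plans.

By Remark 1, some shortest path has at most $n$ arcs before its tail. This gives the bound on the number of runs.

The graph has $O(n^4)$ arcs. By Properties 5 and 7, each weight is found by at most two binary searches on the sign of $F(N+1)-F(N)$. This requires $O(\log T)$ evaluations, whose cost is given by Property 8. The shortest path computation takes $O(n^4)$ operations. □

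**Algorithm 1**

1. Build $\mathcal V$ and the tables of Property 7.
2. For each pair $z,z'$ with $t<t'$, minimize $F$ over the accepted values and store a minimizer.
3. Add the arcs to $\mathit{end}$.
4. Find a shortest path from the origin to $\mathit{end}$, breaking ties by the fewest arcs.
5. Return its runs, without the lots dated after $T$. If there is no path, report infeasibility.

## 4 An $O(n^4)$ algorithm when the costs are stationary

Assume now that $K_t=K$, $\pi_t=\pi$ and $\eta_t=\eta$ for $1\le t\le T$. The binary searches can then be avoided. Since $t'\le T$ and $\bar X(0)=0$,

$$F(N)=KN+\eta\sum_{s=t}^{t'-1}\bar X(s).\tag{10}$$

If $L=U$ or $q=r$, at most one value of $N$ is admissible. If $\eta=0$, the smallest accepted value is optimal. In the remaining case, put

$$u(N)=\frac{NU-(P'-P)}{U-L},\qquad v(N)=\frac{t'-t-Nq}{r-q},\qquad\kappa=\frac{K}{\eta rU}.$$

The function $v-u$ is affine in $N$, with slope less than $-1$. Let $N_0$ be the real solution of $v(N)-u(N)=\kappa$.

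**Property 9.** *Suppose that $L<U$, $q<r$ and $\eta>0$. On any interval of admissible integers, $F$ attains its minimum at an endpoint or at an integer $N$ with $|N-N_0|\le3$.*

*Proof.* Formulas (9) and (10) extend $F$ to a convex function of a real variable. Fix an admissible $N$, so that $u\ge0$ and $v\le N$. Point $i\ge1$ of the canonical sequence has date $t+ir$ exactly when $i\le v$, and level $P+iL$ exactly when $i\le u$.

Thus $i_s=\alpha_s$ if $i_s\le\max\{v,0\}$, and $i_s=N-\beta_s$ otherwise. The maximum defining $\bar X(s)$ is therefore attained by:

- $f_4$, of slope $-U$ in $N$, when $u<i_s\le v$;
- $f_3$, of slope $L$, when $\max\{v,0\}<i_s\le u$;
- $f_1$ or $f_2$, of slope $0$, otherwise.

Let $E$ and $E'$ be the numbers of periods $s$ in the first and second cases. Then $\sigma=K-\eta UE+\eta LE'$ is a subgradient of $F$ at $N$.

If $N\ge N_0+1$, then $v-u\le\kappa-1$. Each value of $i_s$ lasts at most $r$ periods, so $E\le r\max\{0,v-u+1\}\le r\kappa$. Hence $\sigma\ge0$ and $F(N+1)\ge F(N)$.

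If $N\le N_0-2$, then $v-u\ge\kappa+2$, so $E'=0$. The interval $(u,v-1]$ contains at least $\kappa$ integers, and each is the value of $i_s$ for exactly $r$ periods. Hence $\sigma\le0$ and $F(N-1)\ge F(N)$.

So, on the admissible integers, $F$ is non-increasing up to $\lfloor N_0-2\rfloor$ and nondecreasing from $\lceil N_0+1\rceil$ on. □

**Theorem 2.** *With stationary nonnegative set-up costs and stationary nonnegative linear production and storage costs, the CLSP-MOQ-DTW can be solved in $O(n^4)$ arithmetic operations, independently of $T$, $L$, $U$, $Q$ and $R$.*

*Proof.* Apply Algorithm 1 with $m=1$. By Properties 7 and 9 and the degenerate cases above, each arc weight is the minimum of $O(1)$ values of $F$. By Property 8, each value takes $O(1)$ operations. □

## 5 NP-hardness when the costs are stationary and concave

We now return to the concave costs of [5]. In the reduction below, the time windows force a small lot wherever full lots are absent, and the production cost limits the number of small lots. The storage cost then makes their placement an all-or-nothing choice for each item of a SUBSET SUM instance.

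**Theorem 3.** *In the compact encoding, the CLSP-MOQ-DTW is NP-hard. This holds even if $Q=0$, $R=1$, $L=1$, and the production and storage costs are stationary, nondecreasing, concave and piecewise linear with one breakpoint each.*

*Proof.* The notation introduced in this proof is local. We reduce from SUBSET SUM [3]: given positive integers $a_1,\dots,a_\nu$ with sum $A$, and a target $B$ with $1\le B\le A$, is there a subset of sum $B$? After doubling all numbers, we may assume that every $a_j$ is even. Put $H=2A$.

**Construction.** A *slot* is a pair of periods $(2s-1,2s)$. For each item $j$ in turn, create three consecutive blocks of slots, each with a *load*:

| block | number of slots | load |
|---|---|---|
| first | $3a_j/2$ | $a_j/2$ |
| second | $H$ | $H$ |
| third | $H+a_j$ | $H+2a_j$ |

Let $\delta_1,\dots,\delta_{3\nu}$ be the loads in order. Their sum $M$ is also the total number of slots. Put $T=2M$ and $U=T(B+1)$. Block $i$ has a single demand $U\delta_i$, in its last period. The final demand is increased by $B$.

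Define $g(x)=\min\{x,H\}$, $\Gamma(x)=\sum_{i=0}^{x-1}g(i)$, and

$$Z_0=2\sum_{i=1}^{3\nu}\Gamma(\delta_i),\qquad Z=Z_0+(2H+1)(A-B)-2HB,\qquad W=U(Z+1).$$

The third blocks alone give $Z_0\ge4HA$, so $Z\ge0$. The costs are

$$p(X)=W\min\{X,B+1\},\qquad h(I)=\min\{I,HU\}.$$

The instance has $3\nu$ positive demands. It is built in polynomial time, since $\Gamma$ has a closed form. We show that the subset exists if and only if some plan costs less than

$$\Theta=W\bigl(M(B+1)+B\bigr)+W.$$

**Structure of a cheap plan.** Suppose that some plan costs less than $\Theta$. For fixed $Y$, constraints (2) and (3) define a flow polytope with integer data, and the cost is concave. We may therefore assume that the lots are integers. Then

$$\sum_t\min\{X_t,B+1\}\le M(B+1)+B.\tag{11}$$

Call a lot *large* if it exceeds $B$, and *small* otherwise. By (11), there are at most $M$ large lots, and the small lots total at most $M(B+1)+B<U$. The total demand is $MU+B$, so there are exactly $M$ large lots. By (11) again, the small lots total at most $B$.

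It follows that every large lot equals $U$ and that the small lots total exactly $B$. Hence (11) is an equality, and the storage cost is less than $W$.

Let $J_t$ be the number of large lots up to period $t$, minus the loads due up to $t$. Then $J_0=J_T=0$ and

$$UJ_t\le I_t\le UJ_t+B.\tag{12}$$

Since $I_t\ge0$ and $B<U$, we have $J_t\ge0$. Also $h(I_t)\ge Ug(J_t)$, and so

$$\sum_{t=1}^Tg(J_t)\le Z.\tag{13}$$

Call a slot *empty*, *single* or *double* according to its number of large lots. There are $M$ slots and $M$ large lots, so there are as many double slots as empty ones. Since $R=1$, every empty slot contains a small lot, of size at least $1$. There are therefore at most $B$ double slots.

**A lower bound on the storage cost.** If slot $s$ has $w$ large lots and $J=J_{2s-2}$, then

$$g(J_{2s-2})+g(J_{2s-1})\ \ge\ 2\bigl(\Gamma(J+w)-\Gamma(J)\bigr)-2H\cdot\mathbf 1_{\{w=2\}}.\tag{14}$$

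To see this, recall that no demand falls in an odd period, and consider the three cases.

- If $w=0$, the right-hand side is $0$. Equality holds when $J=0$.
- If $w=1$, the right-hand side is $2g(J)$. Equality holds when the large lot is in the second period.
- If $w=2$, the inequality reduces to $g(J)+g(J+1)\le2H$. Equality holds when $J\ge H$.

Let $y_i$ be the value of $J_t$ in the last period of block $i$, so that $y_0=y_{3\nu}=0$. Over block $i$, the differences of $\Gamma$ in (14) telescope to $\Gamma(y_i+\delta_i)-\Gamma(y_{i-1})$. Let $b_j$ be the number of double slots in the blocks of item $j$. Summing (14) over all slots gives

$$\sum_{t=1}^Tg(J_t)\ \ge\ Z_0+2\sum_{i=1}^{3\nu}\varphi_{\delta_i}(y_i)-2H\sum_{j=1}^{\nu}b_j,\tag{15}$$

where

$$\varphi_\delta(y)=\Gamma(y+\delta)-\Gamma(y)-\Gamma(\delta)=\sum_{i=0}^{y-1}\bigl(g(\delta+i)-g(i)\bigr).$$

Each $\varphi_\delta$ is nonnegative and nondecreasing. For $0\le y\le a_j$, we have $\varphi_{a_j/2}(y)=a_jy/2$ and $\varphi_H(y)=Hy-y(y-1)/2$. Hence

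$$2\varphi_{a_j/2}(y)+2\varphi_H(y)=(2H+1)y+y(a_j-y).\tag{16}$$

**From a cheap plan to a subset.** Put $x_j=\max\{0,a_j-b_j\}$. The load of the third block of item $j$ exceeds its number of slots by $a_j$. The same is true of the second and third blocks taken together. Since $y_{3j}\ge0$, both $y_{3j-1}$ and $y_{3j-2}$ are at least $x_j$.

Combining (13), (15) and (16) with $\sum_jb_j\le B$, we obtain

$$(2H+1)(A-B)\ \ge\ (2H+1)\sum_jx_j+\sum_jx_j(a_j-x_j).$$

But $\sum_jx_j\ge A-B$ and $0\le x_j\le a_j$. Thus $\sum_jx_j=A-B$, and every $x_j$ equals $0$ or $a_j$. The items with $x_j=0$ have sum $B$.

**From a subset to a cheap plan.** Suppose that a subset of sum $B$ is given. For each item $j$ in the subset, produce one unit in the second period of each of the first $a_j$ slots of its first block. Also produce $U$ in both periods of each of the last $a_j$ slots of its third block. In every other slot of the horizon, produce $U$ in the second period.

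Every even period has a lot, so the time windows hold. The values $y_i$ after the three blocks of item $j$ are $(0,0,0)$ if $j$ is in the subset, and $(a_j,a_j,0)$ otherwise. The small lots total $B$. Hence the plan is feasible and satisfies (12).

Every slot satisfies (14) with equality, so (15) and (16) give $\sum_tg(J_t)=Z$. By (12), the storage cost is at most $UZ+TB<W$. The production cost is $W(M(B+1)+B)$, so the total cost is less than $\Theta$. □

**Remark 3.** The horizon of these instances is exponential in their size, so Theorem 3 does not conflict with the algorithm of [5]. It shows that, for the cost class of that paper, a running time polynomial in $T$ cannot be replaced by one polynomial in the size of the compact encoding, unless P = NP.

## 6 Conclusion

We have asked whether the difficulty of the CLSP-MOQ-DTW is governed by the length of the horizon or by the number of positive demands. For non-increasing set-up costs and non-speculative linear costs, some optimal plan consists of at most $5n+1$ runs, however many lots it contains. For stationary set-up and linear costs, such a plan is found in $O(n^4)$ arithmetic operations. For stationary concave costs, the compactly encoded problem is NP-hard.

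Two intermediate cases remain open in the compact encoding. The first is that of piecewise constant set-up and linear costs without the monotonicity assumptions, where Property 2 no longer applies. The second is the stationary case in which only one of the two cost functions has a breakpoint, since our reduction uses both. It would also be useful to reduce the exponent in Theorem 2: when $n$ is close to $T$ and there are neither windows nor set-up costs, the $O(T^3)$ algorithm of [9] remains faster.
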